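# Minimax risk for an m-fold convolution under an arbitrary compactly supported noise density

Claude

*Autonomous unpublished manuscript*

**Abstract** – Let $Y=X+Z$, where $X$ has an unknown density $f$ and the independent noise $Z$ has a known, square integrable, compactly supported density $g$. For fixed $m\ge2$, we estimate the $m$-fold convolution of $f$ from $n$ i.i.d. copies of $Y$, with $f$ in a Sobolev-type class of smoothness $\alpha>1/2$. From the modulus of the Fourier transform of $g$ we compute a number $\Psi_n(g)$. We construct an estimator, depending on $\alpha$, whose mean integrated squared error is $O(\Psi_n(g))$. No estimator improves on this by more than a factor of order $\ln\ln(16/\Psi_n(g))$ if $\alpha>1$, or $\ln(16/\Psi_n(g))$ if $1/2<\alpha\le1$. Nothing is assumed about the zeros or the decay of the transform. We deduce the best polynomial exponent of convergence for every such $g$. We also find the exact minimax rate when the transform decays polynomially and has regularly spaced zeros of a common order, and the exact rate under the least favourable noise on a given interval.

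**Index Terms** – convolution power, compactly supported noise density, minimax risk, zeros of the Fourier transform

## 1 INTRODUCTION

We observe i.i.d. copies $Y_1,\dots,Y_n$ of

$$Y=X+Z, \tag{1}$$

where $X$ and $Z$ are independent, the density $f$ of $X$ is unknown, and the density $g$ of $Z$ is known. The function to be estimated is

$$f_m=f*\dots*f\quad(m\text{ factors}). \tag{2}$$

The case $m=1$ is density deconvolution. When the Fourier transform $g^{\rm ft}$ has no real zeros, optimal rates go back to Carroll-Hall [1] and Fan [2]. Structured sets of zeros are treated by Hall-Meister [3], Delaigle-Meister [4], Belomestny-Goldenshluger [5] and Goldenshluger-Kim [6]. Trong-Phuong [7] handle general compactly supported noise by bounding the measure of the set where $g^{\rm ft}$ is small.

For $m\ge2$, the problem without noise is studied in Frees [8] and Chesneau et al. [9]. Chesneau et al. [10] treat model (1) when $g^{\rm ft}$ does not vanish. The closest work to ours is Phuong [11], which allows any square integrable $g$ supported in $[-M,M]$. Its main result, Theorem 6, shows that a ridge estimator has mean integrated squared error $O((\ln n)^{-m\alpha})$ over a Sobolev-type class $\mathcal F(\alpha,L)$, $\alpha>1/2$, recalled in Section 3. This rate is the same for all $g$, and no lower bound accompanies it. We know of no later improvement for $m\ge2$.

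We keep the assumptions of that theorem, fix $m\ge2$, and determine how the minimax risk depends on $g$.

- For every such $g$, the minimax risk has the order of an explicit number $\Psi_n(g)$, up to a factor $\ln\ln(16/\Psi_n(g))$ if $\alpha>1$ and $\ln(16/\Psi_n(g))$ if $\alpha\le1$ (Theorem 5).
- For every such $g$, an integral test gives the best polynomial exponent of convergence (Theorem 7).
- If $g^{\rm ft}$ decays polynomially and has regularly spaced zeros of a common order, the bounds match up to constants (Theorem 9). For uniform noise the rate is $n^{-1/2}$, unless $m=2$ and $\alpha\le2/3$.
- The largest minimax risk over all such $g$ supported in $[-M,M]$ has order $(\ln\ln n/\ln n)^{2m\alpha}$ (Theorem 11). The rate of [11] is therefore improved for every $g$.

Most of the work lies in the lower bound. The zeros of $g^{\rm ft}$ may cluster and have unbounded multiplicities, and the perturbations placed near them must leave the density nonnegative.

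Section 2 defines the estimator and $\Psi_n(g)$. Section 3 contains the results and their proofs, and Section 4 concludes.

We write $\varphi^{\rm ft}(t)=\int\varphi(x)e^{itx}dx$ and denote Lebesgue measure by $\lambda$. Throughout, $m\ge2$, $\alpha>1/2$, $L\ge1$ and $M>0$ are fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these four numbers and may change from line to line. The relation $A\asymp B$ means $cB\le A\le CB$.

## 2 METHODS

Put

$$w(t)=(1+t^2)^{-\alpha},\qquad \gamma(t)=|g^{\rm ft}(t)|,\qquad \sigma(t)=\frac1{\sqrt n\,\gamma(t)}\in(0,\infty].$$

Where $\gamma(t)>0$, the quantity

$$\hat\phi(t)=\frac{1}{n\,g^{\rm ft}(t)}\sum_{j=1}^ne^{itY_j}$$

is an unbiased estimator of $f^{\rm ft}(t)$ with variance at most $\sigma(t)^2$. The densities we consider satisfy $|f^{\rm ft}|^2\le Lw$. So the better of $0$ and $\hat\phi(t)^m$ estimates $f_m^{\rm ft}(t)=f^{\rm ft}(t)^m$ with mean squared error at most a constant times

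$$v(t)=v_n(t)=w(t)^{m-1}\min\{w(t),\sigma(t)^2\}.$$

Where $v$ is small, we let the data choose between $0$ and $\hat\phi(t)^m$. For a parameter $\mu>0$, define

$$\Omega_1=\{v>\mu\},\qquad \Omega_2=\{v\le\mu<w^m\},\qquad \tau(t)=\big(\mu/w(t)\big)^{1/(2m-2)},$$

and let

$$\hat A=\{t\in\Omega_1:\sigma(t)^2<w(t)\}\cup\{t\in\Omega_2:|\hat\phi(t)|\ge6\tau(t)\}.$$

The estimator is

$$\hat f_{m,\mu}(x)=\frac1{2\pi}\int_{\hat A}e^{-itx}\,\hat\phi(t)^m\,dt. \tag{3}$$

The set $\hat A$ is bounded and symmetric, and $|\hat\phi|\le\sqrt n$ on it. Hence (3) is a real function in $L^2(\mathbb R)$. Thresholding of the empirical characteristic function is used for $m=1$ by Duval-Kappus [12] and Ammous et al. [13]. Balancing a threshold against a Gaussian tail, as we do below, is an idea of Donoho-Johnstone [14].

On $\Omega_2$ we have $v=w^{m-1}\sigma^2$ and $\tau^2\le w$, so $\tau^2\ge\tau^{2m-2}/w^{m-2}=\mu/w^{m-1}$. It follows that, on $\Omega_2$,

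$$\frac{\tau^2}{\sigma^2}\ge\frac\mu v\ge1,\qquad \mu^2\le\tau^{2m}=\frac{\mu\tau^2}{w}\le\mu,\qquad \tau^{2m}e^{-\tau^2/\sigma^2}\le m!\,\sigma^{2m}\le m!\,v. \tag{4}$$

Finally, set

$$V_1(\mu)=\int_{\Omega_1}v\,dt,\qquad V_2(\mu)=\int_{\Omega_2}\tau^{2m}e^{-\tau^2/\sigma^2}dt,$$

$$\Psi_n(g)=\inf\{\mu>0:\ V_1(\mu)+V_2(\mu)\le\mu\}. \tag{5}$$

We call $\mu$ *admissible* if it satisfies the inequality in (5). The value $\mu=1$ is admissible, and $v\ge2^{-m\alpha}/n$ on $[-1,1]$. Thus $2^{-m\alpha}/n\le\Psi_n(g)\le1$.

## 3 RESULTS

We use the classes of [11]:

$$\mathcal F(\alpha,L)=\Big\{\text{densities } f:\ \int\frac{|f^{\rm ft}|^2}{w}\,dt\le L,\ \ \sup_t\frac{|f^{\rm ft}(t)|^2}{w(t)}\le L\Big\},$$

$$\mathcal F(M)=\{\text{densities } g\in L^2(\mathbb R):\ \operatorname{supp}g\subset[-M,M]\}.$$

The first class is empty for $L<1$, so $L\ge1$ is no restriction. With $\operatorname{MISE}(\hat f,f_m)=\mathbb E\|\hat f-f_m\|_2^2$, the minimax risk is

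$$\mathcal R_n(g)=\inf_{\hat f}\ \sup_{f\in\mathcal F(\alpha,L)}\operatorname{MISE}(\hat f,f_m),$$

where the infimum runs over all estimators. We begin with the upper bound.

**Proposition 1.** *For all $g\in\mathcal F(M)$, $n\ge1$ and $\mu>0$,*

$$\sup_{f\in\mathcal F(\alpha,L)}\operatorname{MISE}(\hat f_{m,\mu},f_m)\le C\{\mu+V_1(\mu)+V_2(\mu)\}.$$

*In particular, for every $T>0$,*

$$\mathcal R_n(g)\le C\Big(T^{-2m\alpha}+\int_{-T}^Tv\,dt\Big). \tag{6}$$

*Proof.* Fix $t$ and write $\phi=f^{\rm ft}(t)$. Let $\Delta$ be the squared error of the Fourier transform of (3) at $t$. If $\gamma(t)>0$, put $\xi=\hat\phi(t)-\phi$. Hoeffding's inequality, applied to the real and imaginary parts, gives

$$\mathbb P(|\xi|>x)\le4e^{-x^2/(4\sigma^2)}.$$

Hence $\mathbb E|\xi|^p\le C\sigma^p$ for $1\le p\le4m$. Also,

$$|\hat\phi^m-\phi^m|^2\le C\big(|\phi|^{2m-2}|\xi|^2+|\xi|^{2m}\big). \tag{7}$$

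If $t\notin\Omega_1\cup\Omega_2$, then $w^m\le\mu$, and $\Delta=|\phi|^{2m}\le L^{m-1}\mu|\phi|^2/w$.

Let $t\in\Omega_1$. If $\sigma^2\ge w$, then $\Delta\le L^mw^m=L^mv$. If $\sigma^2<w$, then (7) gives $\mathbb E\Delta\le Cv$.

Let $t\in\Omega_2$, and suppose first that $|\xi|\le3\tau$. If $t\in\hat A$, then $|\phi|\ge3\tau\ge|\xi|$. If $t\notin\hat A$, then $|\phi|\le9\tau$. When instead $|\xi|>3\tau$, the condition $t\notin\hat A$ implies $|\phi|\le3|\xi|$. Together with (7), these observations give in all cases

$$\Delta\le C\big(|\phi|^{2m-2}|\xi|^2+\tau^{2m-2}|\phi|^2+|\xi|^{2m}\mathbf 1_{\{|\xi|>3\tau\}}\big).$$

The first two terms have expectation at most $C\mu|\phi|^2/w$, because $|\phi|^{2m-4}\le(Lw)^{m-2}$ and $v\le\mu$. By the Cauchy-Schwarz inequality and $\sigma\le\tau$, the third has expectation at most $C\tau^{2m}e^{-\tau^2/\sigma^2}$.

Integration in $t$ and the Parseval identity prove the first claim. For (6), take $\mu=T^{-2m\alpha}$, so that $\Omega_1\cup\Omega_2\subset[-T,T]$, and use (4). ∎

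For the lower bound we need intervals on which $g^{\rm ft}$ is nearly constant. Call $t\in\mathbb R$ *$\ell$-regular* if $g^{\rm ft}(t)\ne0$ and

$$\left|\frac{g^{\rm ft}(t+z)}{g^{\rm ft}(t)}-1\right|\le\frac12\qquad\text{for all } z\in\mathbb C,\ |z|\le4\ell .$$

The next lemma uses a classical factorization (see Levin [15]) and a logarithmic derivative estimate of the kind due to Macintyre-Fuchs [16]. Bounds of type (ii) were used for deconvolution in [7, 11].

**Lemma 2.** *Let $g\in\mathcal F(M)$ and $R\ge1$.*

*(i) For $\ell>0$, the points of $[-R,R]$ that are not $\ell$-regular form a set of measure at most $C\ell R\ln(eR)$.*

*(ii) For $\rho>0$, we have $\lambda\{|t|\le R:\gamma(t)\le\rho\}\le CR\ln(eR)\,\rho^{1/(4eMR)}$.*

*Proof.* The function $g^{\rm ft}$ is entire, $g^{\rm ft}(0)=1$ and $|g^{\rm ft}(z)|\le e^{M|z|}$. Let $z_1,\dots,z_N$ be its zeros in $|z|\le4R$, with multiplicity. Jensen's formula at radius $4eR$ gives $N\le4eMR$. Write

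$$g^{\rm ft}(z)=G(z)\prod_{i=1}^N(1-z/z_i).$$

The product has modulus at least $1$ on $|z|=8R$, so $|G|\le e^{8MR}$ on $|z|\le8R$. Moreover, $G(0)=1$ and $G$ has no zeros in $|z|\le4R$. The Borel-Carathéodory inequality gives $|\log G|\le48MR$ on $|z|\le3R$. Cauchy's estimate then gives $|(\log G)'|\le48M$ on $|z|\le2R$.

Put $D(t)=48M+\sum_i|t-z_i|^{-1}$. We claim that

$$\lambda\{|t|\le R:D(t)\ge y\}\le CR\ln(eR)/y\qquad(y>0). \tag{8}$$

This is immediate if $y\le192M$ or $N=0$. Otherwise let $x_i=\operatorname{Re}z_i$, and remove the intervals $|t-x_i|<1/y$, whose total length is at most $2N/y$. The constant $48M$ and the terms with $|t-x_i|>4N/y$ contribute at most $y/2$ to $D(t)$. The sum of the other terms has integral at most $2N\ln(4N)$ over the remaining set. Markov's inequality proves (8).

Part (i) is trivial for $\ell>1/4$. For $|t|\le R$ with $D(t)<\infty$ and $|z|\le1$, the factorization gives

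$$|g^{\rm ft}(t+z)/g^{\rm ft}(t)-1|\le e^{D(t)|z|}-1 .$$

So for $\ell\le1/4$, the point $t$ is $\ell$-regular whenever $D(t)\le1/(10\ell)$. Now (i) follows from (8).

The inequality of arithmetic and geometric means gives $\prod_i(4R/|t-z_i|)\le(1+4RD(t)/N)^N$ for $N\ge1$. The right side increases with $N$. Hence, for $|t|\le R$,

$$1/\gamma(t)\le e^{48MR}\big(1+D(t)/(eM)\big)^{4eMR}\le(CD(t))^{4eMR}.$$

This and (8) prove (ii). ∎

We now prepare the test densities. Set

$$\ell_0=\min\{1/40,\ 1/(5M),\ \alpha^{-1/2}\},\qquad t_0=5\ell_0,$$

and let

$$K(x)=\frac{1-\cos x}{2\pi x^2}+\frac{1+\cos x}{2\pi(x-\pi)^2}.$$

This is the average of the Fejér density and a translate of it. It satisfies $K(x)\asymp(1+x^2)^{-1}$ and $|K^{\rm ft}(t)|\le(1-|t|)_+$. Write $K_\ell(x)=\ell K(\ell x)$. If $\bar K$ is a convex combination of densities $K_\ell$ with $\ell\le\ell_0$, then

$$|\bar K^{\rm ft}(t)|^2\le(1-|t|/\ell_0)_+^2\le w(t)\mathbf 1_{\{|t|\le\ell_0\}}, \tag{9}$$

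since $e^{-2|t|/\ell_0}\le e^{-\alpha t^2}\le w(t)$ for $|t|\le\ell_0$.

Fix a real even function $B$ whose transform is smooth, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Then $B_\ell(x)=\ell B(\ell x)$ satisfies $|B_\ell|\le CK_\ell$. The transform of $2B_\ell(x)\cos(yx)$ is

$$W_{\ell,y}(t)=B^{\rm ft}\big((t-y)/\ell\big)+B^{\rm ft}\big((t+y)/\ell\big).$$

An *$\ell$-cell* is an interval $[(k-\frac12)\ell,(k+\frac12)\ell)$ with integer index $k$ and centre $k\ell$. For distinct positive indices that are congruent modulo $4$, no two of the functions $W_{\ell,k\ell}$ are nonzero at the same point.

A *carrier* is a function $a=\psi^{\rm ft}$, with $\psi$ real and even, such that

- $|\psi|\le\bar K$ for some $\bar K$ as in (9);
- $a=0$ on $[-\ell_0,\ell_0]$, $a^2\le w$ and $\int a^2/w\,dt\le1$.

The zero function is a carrier.

We use the Salem-Zygmund inequality (Kahane [17], Chapter 6). For real $c_1,\dots,c_Q$ and independent symmetric signs $\epsilon_k$,

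$$\mathbb E\sup_x\Big|\sum_{k=1}^Q\epsilon_kc_k\cos kx\Big|\le C\Big(\ln(eQ)\sum_kc_k^2\Big)^{1/2}. \tag{10}$$

Let $\vartheta=1/(2m)$ if $\alpha>1$, and $\vartheta=1/m$ if $\alpha\le1$. Since $\vartheta>1/(2m\alpha)$, we can fix $\eta>0$ with

$$2\eta+\frac{(1+\eta)^2}{2m\alpha}\le\vartheta. \tag{11}$$

In particular, $1+\eta<2\alpha$. For $0<\mu,\nu\le1$, put

$$q(\mu,\nu)=\begin{cases}1,&\alpha>1,\\ \min\{1/\nu,\ 1+\nu^\eta\ln(e/\mu)\},&\alpha\le1.\end{cases}$$

The following lemma combines Assouad's method (see Tsybakov [18]) with three-point priors as in [14]. In it, $b$ is the height of a perturbation of $f^{\rm ft}$, and $u$ measures the resulting squared change in $(f^{\rm ft})^m$.

**Lemma 3.** *Let $g\in\mathcal F(M)$, $H\ge1$ and $0<\mu,\nu\le1$, and let $a$ be a carrier. Let $b,u$ be positive measurable functions on a measurable set $E\subset[4\ell_0,\infty)$. Assume that*

*(a) on $E$, we have $b^2\le w$, $\ b^{2m}\le u\le w^m$, $\ \nu^2/H\le u\le H\nu$ and $\mu b^2\le Huw$;*

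*(b) $b(t)^2(|a(s)|+b(t))^{2m-2}\ge u(t)/H$ whenever $t\in E$ and $|s-t|\le\mu/\{Hu(t)(1+t)^{1+\eta}\}$;*

*(c) $\int_Eu\,e^{-b^2/\sigma^2}dt\ge\mu/H$.*

*Then $\mathcal R_n(g)\ge c\mu/q(\mu,\nu)$, where $c$ also depends on $H$.*

*Proof.* Constants may depend on $H$. Write $q=q(\mu,\nu)$.

*Step 1: choice of cells.* Starting from $\min\{1,H\nu\}$, iterate the map $\rho\mapsto\rho^{1+\eta}/2$. After a bounded number of steps the value is below $\nu^2/H$. We may therefore replace $E$ by a subset on which

$$\rho^{1+\eta}/2\le u\le\rho,\qquad\text{where }\ \nu^2/H\le\rho\le\min\{1,H\nu\},$$

while keeping the integral in (c) at least $c\mu$. Since $u\le w^m$, every $t\in E$ satisfies

$$1+t\le R:=2\rho^{-(1+\eta)/(2m\alpha)}.$$

In particular, $\mu\le C\rho R$. Put

$$\ell=\frac{\kappa\mu}{\rho R^{1+\eta}}.$$

By Lemma 2(i), the points that are not $\ell$-regular contribute at most $C\rho\ell R\ln(eR)\le C\kappa\mu$ to the integral. Fix the constant $\kappa\le1/H$ so small that this is less than half of the integral and that $\ell\le\ell_0$. Remove these points from $E$.

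In each $\ell$-cell meeting $E$, choose a point of $E$ where $ue^{-b^2/\sigma^2}$ is at least half of its supremum over the part of $E$ in that cell. Keeping one residue class of indices modulo $4$, we obtain finitely many cells $I_j$, with centres $t_j$ and $\ell$-regular points $s_j\in I_j\cap E$, such that

$$\ell\sum_ju_je^{-b_j^2/\sigma_j^2}\ge c_1\mu .$$

Here $u_j,b_j,\sigma_j,w_j$ denote values at $s_j$. Multiplying the numbers $e^{-b_j^2/\sigma_j^2}$ by a common factor, we get $p_j$ with

$$0<p_j\le\tfrac12e^{-b_j^2/\sigma_j^2},\qquad \ell\sum_jp_ju_j=\frac{c_1\mu}{2q}. \tag{12}$$

By (a), (11) and (12),

$$b_j\le\rho^{1/(2m)},\qquad \ell\sum_j\frac{p_jb_j^2}{w_j}\le C,\qquad \sum_jp_j\le\frac Cq\rho^{-\eta}R^{1+\eta}\le\frac Cq\rho^{\eta-\vartheta}. \tag{13}$$

*Step 2: the prior.* Let the $\omega_j$ be independent, equal to $1$ and to $-1$ with probability $p_j/2$ each, and equal to $0$ otherwise. Put

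$$P_\omega(x)=\sum_j\omega_jb_j\cos(t_jx),\qquad U(\omega)=\|P_\omega\|_\infty+\ell\sum_j\frac{\omega_j^2b_j^2}{w_j}.$$

We check that $\mathbb E\|P_\omega\|_\infty\le C$. If $\alpha>1$, then $\mathbb E\|P_\omega\|_\infty\le\sum_jp_jb_j\le C\rho^\eta$ by (13). If $\alpha\le1$ and $q=1/\nu$, the same sum is at most $C\nu\rho^{-1/(2m)}\le C$. In the remaining case, apply (10) conditionally on the $|\omega_j|$, recalling that $t_j\in\ell\mathbb Z\cap(0,R]$. With Jensen's inequality this gives

$$(\mathbb E\|P_\omega\|_\infty)^2\le C\ln\frac{eR}\ell\sum_jp_jb_j^2\le\frac{C\rho^\eta}{q}\ln\frac e{\mu\rho}\le C .$$

Thus $\mathbb EU\le C_1$ for a constant $C_1$.

Let $\mathcal G=\{U\le2C_1+3\}$. Let $\mathcal G_j$ be the set of $\omega$ that lie in $\mathcal G$ whichever of the three values is given to $\omega_j$. Then $\mathcal G_j\subset\mathcal G$, and $\mathcal G_j$ does not depend on $\omega_j$. Changing one coordinate changes $U$ by at most $3$, so

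$$\mathbb P(\mathcal G_j)\ge\mathbb P(U\le2C_1)\ge1/2 .$$

*Step 3: the densities.* With $\psi$ and $\bar K$ belonging to the carrier, and a small constant $\varepsilon\in(0,1/2]$, define

$$f_\omega=\tfrac12\bar K+\tfrac12K_\ell+\varepsilon\psi+2\varepsilon B_\ell P_\omega,\qquad\omega\in\mathcal G .$$

For small $\varepsilon$ we have $f_\omega\ge K_\ell/4$. The transform of the last two terms is

$$\varepsilon\Big(a+\sum_j\omega_jb_jW_{\ell,t_j}\Big).$$

It vanishes on $[-\ell_0,\ell_0]$, so $f_\omega$ is a density. Its square is at most $C\varepsilon^2w$, and the integral of its square divided by $w$ is at most $C\varepsilon^2(1+U(\omega))$. By (9), $f_\omega\in\mathcal F(\alpha,1)\subset\mathcal F(\alpha,L)$ for small $\varepsilon$. Moreover,

$$f_\omega^{\rm ft}=\varepsilon(a+\omega_jb_j)\quad\text{on }I_j. \tag{14}$$

*Step 4: one coordinate.* Fix $j$, and fix the other coordinates so that $\omega\in\mathcal G_j$. Let $h_0,h_+,h_-$ be the densities $f_\omega*g$ for $\omega_j=0,1,-1$. Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the corresponding laws of the sample.

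Since $\ell M\le1$, we have $h_0(x)\ge c\ell/(1+\ell^2x^2)$. The transform of $h_\pm-h_0$ is $\pm\varepsilon b_jW_{\ell,t_j}g^{\rm ft}$. The regularity of $s_j$, Cauchy's estimate and symmetry give $|g^{\rm ft}|+\ell|(g^{\rm ft})'|\le3\gamma(s_j)$ on the support of $W_{\ell,t_j}$. By the Parseval identity,

$$\int\frac{(h_\pm-h_0)^2}{h_0}\,dx\le\frac C\ell\int(1+\ell^2x^2)(h_\pm-h_0)^2dx\le C\varepsilon^2b_j^2\gamma(s_j)^2 .$$

Take $\varepsilon$ so small that $C\varepsilon^2\le1$ here. Then (12) yields

$$\mathbb E_\pm\frac{d\mathbb P_\pm}{d\mathbb P_0}\le\big(1+b_j^2\gamma(s_j)^2\big)^n\le e^{b_j^2/\sigma_j^2}\le\frac1{2p_j}.$$

By Markov's inequality, the event $\{p_j\,d\mathbb P_\pm/d\mathbb P_0\le1\}$ has $\mathbb P_\pm$-probability at least $1/2$.

Given an estimator $\hat f$, let $r_0,r_+,r_-$ be the expectations of $\int_{I_j}|\hat f^{\rm ft}-(f_\omega^{\rm ft})^m|^2dt$ in the three cases. Restricting to the event above and using the triangle inequality and (14), we obtain

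$$r_0+p_jr_\pm\ge\frac{p_j}4d_\pm^2,\qquad d_\pm^2=\varepsilon^{2m}\int_{I_j}|(a\pm b_j)^m-a^m|^2dt .$$

At each point, one of the two signs gives $|(a\pm b_j)^m-a^m|\ge b_j(|a|+b_j)^{m-1}$. Condition (b) applies to $t=s_j$ and all $s\in I_j$, by the choice of $\ell$. Hence $d_+^2+d_-^2\ge c\ell u_j$, and

$$(1-p_j)r_0+\frac{p_j}2(r_++r_-)\ge\frac14\sum_\pm(r_0+p_jr_\pm)\ge c\,\ell p_ju_j .$$

Average over the other coordinates, using $\mathbb P(\mathcal G_j)\ge1/2$, and sum over the disjoint cells $I_j$. The Parseval identity and (12) give

$$\max_{\omega\in\mathcal G}\operatorname{MISE}\big(\hat f,(f_\omega)_m\big)\ge c\,\ell\sum_jp_ju_j\ge c\mu/q .\qquad∎$$

To apply Lemma 3 with $u=v$, we need a carrier of size $\sqrt w$ at the relevant frequencies. The next proof builds one.

**Lemma 4.** *Let $g\in\mathcal F(M)$, $H\ge1$ and $0<\mu,\nu\le1$. Suppose that a measurable set $E\subset[t_0,\infty)$ satisfies*

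$$\max\{\mu,\nu^2\}/H\le v\le H\nu\ \text{ on }E,\qquad \int_Ev\,dt\ge\mu/H .$$

*Then $\mathcal R_n(g)\ge c\mu/q(\mu,\nu)$, where $c$ also depends on $H$.*

*Proof.* Constants may again depend on $H$. The set $E$ is bounded, because $v\le w^m$. For $r\ge0$ put

$$J_r=[2^rt_0,2^{r+1}t_0),\qquad \delta_r=\ell_02^{-(1+\eta)r}.$$

The $\delta_r$-cells meeting $E\cap J_r$ will be called cells of level $r$. They lie in $[4\ell_0,2^r]$, and $1+t\asymp2^r$ on them. Cells of different levels of the same parity are at distance at least $8\ell_0$.

Call a cell of level $r$ good if it contains a $\delta_r$-regular point. On a good cell, $\gamma$ varies by a factor of at most $3$, so $v$ varies by a bounded factor. By Lemma 2(i), the other cells have total length at most

$$C\sum_r\delta_r2^r(r+1)\le C .$$

If the good cells have total length at most $1$, select all cells and put $E_1=E$. Otherwise select good cells of total length between $1$ and $2$, and let $E_1$ be their union. In this second case $\lambda(E_1)\ge1/2$, since no point lies in three cells. In both cases the selected cells cover $E_1$ and have total length at most $C$, and

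$$c\max\{\mu,\nu^2\}\le v\le C\nu\ \text{ on }E_1,\qquad\int_{E_1}v\,dt\ge c\mu .$$

Divide the selected cells into eight classes, according to the parity of the level and the index modulo $4$. Retain a class that covers a part $E'$ of $E_1$ with $\int_{E'}v\,dt\ge c\mu$.

Let $S_r$ be the set of retained centres of level $r$. It has at most $C/\delta_r$ elements. By (10), there are signs $\epsilon_y$ for which the polynomial $Q_r(x)=\sum_{y\in S_r}\epsilon_y\sqrt{w(y)}\cos(yx)$ satisfies

$$\|Q_r\|_\infty\le C\big\{(r+1)2^{(1+\eta-2\alpha)r}\big\}^{1/2}.$$

These bounds are summable, because $1+\eta<2\alpha$. For a small constant $c_2$, put

$$\psi=2c_2\sum_rB_{\delta_r}Q_r,\qquad a=\psi^{\rm ft}=c_2\sum_r\sum_{y\in S_r}\epsilon_y\sqrt{w(y)}\,W_{\delta_r,y}.$$

Then $|\psi|\le Cc_2\sum_r\|Q_r\|_\infty K_{\delta_r}$. The functions $W_{\delta_r,y}$ vanish on $[-\ell_0,\ell_0]$, no two are nonzero at the same point, and their supports have total length at most $C$. So $a$ is a carrier when $c_2$ is small.

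Suppose that $t\in E'$ lies in a retained cell of level $r$ and centre $y$. Then $a(s)^2=c_2^2w(y)\ge cw(t)$ for $|s-t|\le\delta_r/2$, and $\delta_r/2\ge c(1+t)^{-1-\eta}$.

Apply Lemma 3 on $E'$ with $b=\min\{\sqrt w,\sigma\}$, $u=v=w^{m-1}b^2$, and a sufficiently large constant in place of $H$. Condition (a) follows from the bounds on $v$. Condition (b) follows from the preceding paragraph and $\mu/v\le C$. Condition (c) holds because $b\le\sigma$. ∎

We can now prove the main theorem.

**Theorem 5.** *Let $m\ge2$, $\alpha>1/2$, $L\ge1$ and $M>0$. For $0<x\le1$ put*

$$\Lambda(x)=\begin{cases}\ln\ln(16/x),&\alpha>1,\\ \ln(16/x),&1/2<\alpha\le1.\end{cases}$$

*There are constants $c,C>0$, depending only on $m,\alpha,L,M$, such that for every $g\in\mathcal F(M)$ and every $n\ge1$,*

$$c\,\frac{\Psi_n(g)}{\Lambda(\Psi_n(g))}\ \le\ \mathcal R_n(g)\ \le\ C\,\Psi_n(g).$$

*The upper bound is attained by $\hat f_{m,\mu}$ with any admissible $\mu\le2\Psi_n(g)$.*

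*Proof.* The upper bound is Proposition 1.

For the lower bound, we first show that

$$\mathcal R_n(g)\ge c/n. \tag{15}$$

The normal densities with variance $s^2=\alpha+\pi$ and means $0$ and $n^{-1/2}$ satisfy $|f^{\rm ft}|^2/w\le e^{-\pi t^2}$, so they belong to $\mathcal F(\alpha,L)$. Adding noise does not increase the Kullback-Leibler divergence, so the divergence between the two laws of the sample is at most $1/(2s^2)$. The squared $L^2$ distance between the $m$-fold convolutions is

$$\frac{1-e^{-m/(4ns^2)}}{s\sqrt{\pi m}}\ge \frac cn .$$

Le Cam's two-point bound ([18], Chapter 2) gives (15).

Now take $\mu=\Psi_n(g)/2$, so that $V_1(\mu)+V_2(\mu)>\mu$. It suffices to prove $\mathcal R_n(g)\ge c\mu/\Lambda(\mu)$. By (15), we may assume that $\mu>4/n$.

*Case 1: $V_2(\mu)>\mu/2$.* By (4), the interval $[-t_0,t_0]$ contributes at most $2t_0\mu\le\mu/4$ to $V_2(\mu)$. By symmetry, $E=\Omega_2\cap[t_0,\infty)$ contributes at least $\mu/8$. Again by (4), Lemma 3 applies with

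$$a=0,\qquad b=\tau,\qquad u=\tau^{2m},\qquad \nu=\mu,\qquad H=8.$$

Since $q(\mu,\mu)\le C$, we get $\mathcal R_n(g)\ge c\mu$.

*Case 2: $V_1(\mu)>\mu/2$.* For $|t|\le t_0$ we have $\gamma(t)\ge\cos1>1/2$, and hence $v(t)\le4/n<\mu$. So $\Omega_1$ does not meet $[-t_0,t_0]$.

Put $\nu_i=4^{1-2^i}$, so that $\nu_0=1$ and $\nu_{i+1}=\nu_i^2/4$. At most $C\ln\ln(16/\mu)$ indices $i\ge0$ satisfy $\nu_i>\mu$. For these indices let

$$E_i=\{t\in\Omega_1:\ t>0,\ \nu_{i+1}<v(t)\le\nu_i\}.$$

Then $\sum_i\int_{E_i}v\,dt>\mu/4$.

Let $q_i=1$ if $\alpha>1$, and $q_i=1+\nu_i^\eta\ln(e/\mu)$ otherwise. The sum $S$ of the $q_i$ over these indices is at most $C\Lambda(\mu)$. For some $i$,

$$\int_{E_i}v\,dt\ge\mu':=\frac{\mu q_i}{4S}.$$

We have $\mu'\le\mu$ and $\ln(e/\mu')\le C\ln(e/\mu)$, so $q(\mu',\nu_i)\le Cq_i$. Lemma 4, applied to $E_i$, $\mu'$ and $\nu_i$ with $H=4$, gives

$$\mathcal R_n(g)\ge c\mu'/q_i\ge c\mu/\Lambda(\mu).\qquad∎$$

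**Remark 6.** Since $\Psi_n(g)\ge c/n$, the ratio of the two bounds is $O(\ln\ln n)$ for $\alpha>1$ and $O(\ln n)$ for $\alpha\le1$, uniformly in $g$. The estimator uses $g$, $m$ and $\alpha$, but not $L$.

The factor $\Lambda$ does not affect polynomial exponents, and these can be read off from $g^{\rm ft}$ directly.

**Theorem 7.** *Let $m\ge2$, $\alpha>1/2$, $L\ge1$ and $g\in\mathcal F(M)$. For $0\le x\le1$ define, almost everywhere,*

$$F_x(t)=(1+t^2)^{-\alpha(m-x)}\,|g^{\rm ft}(t)|^{-2x}.$$

*Then*

$$\liminf_{n\to\infty}\frac{\ln(1/\mathcal R_n(g))}{\ln n}=\sup\Big\{x\in[0,1]:\ \int_{\{F_x>H\}}F_x\,dt<\infty\ \text{ for some }H\ge1\Big\}.$$

*Moreover, $\mathcal R_n(g)=O(n^{-x}\ln n)$ for every $x$ in the set on the right.*

*Proof.* In this proof, constants may depend on $g$ and on the exponents. The set on the right contains $0$. Let $x$ belong to it, with a corresponding $H$. Since $\min\{w,\sigma^2\}\le w^{1-x}\sigma^{2x}$, we have $v\le n^{-x}F_x$. Take $n\ge3$ and $\mu=Hn^{-x}\ln n$.

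By (4), the set $\{F_x>H\}$ contributes $O(n^{-x})$ to $V_1(\mu)+V_2(\mu)$. On its complement $v\le\mu/\ln n$. So the complement contributes nothing to $V_1(\mu)$, and by (4) the integrand of $V_2(\mu)$ is at most $\mu/n$ there. Also $\lambda(\Omega_2)\le2\mu^{-1/(2m\alpha)}\le2n$. Proposition 1 now gives $\mathcal R_n(g)=O(\mu)$.

Conversely, suppose that $0<x<y$ and that $y$ is smaller than the lower limit. That limit is at most $1$ by (15). We have $\mathcal R_n(g)\le Cn^{-y}$, so Theorem 5 gives $\Psi_n(g)\le Cn^{-y}\ln(en)$. If $\lambda(E)\le1$ and $\mu$ is admissible, then $\int_Ev_n\,dt\le\mu+V_1(\mu)\le2\mu$. Hence

$$\int_Ev_n\,dt\le Cn^{-y}\ln(en).$$

If $\gamma(t)>0$, choose $n=2^i$, $i\ge0$, with $n\le1/(w(t)\gamma(t)^2)<2n$. Then $v_n(t)=w(t)^m$ and $F_x(t)\le(2n)^xv_n(t)$. Summing over $i$, we get

$$\int_EF_x\,dt\le C\sum_{i\ge0}2^{i(x-y)}(i+1)\le H$$

for a constant $H\ge1$ and all $E$ with $\lambda(E)\le1$. This forces $\lambda\{F_x>H\}\le1$. Taking $E=\{F_x>H\}$ shows that $x$ belongs to the set on the right. ∎

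**Remark 8.** The exponent can depend on arithmetic properties of the noise. Let $\alpha\ge1$ and $Z=\pi(U_1+\theta U_2)$, where $U_1,U_2$ are independent and uniform on $[-1,1]$, and $1\le\theta\le2$. The function $F_x$ is bounded on $[-1/4,1/4]$, and elsewhere

$$F_x(t)\asymp|t|^{4x-2\alpha(m-x)}\,|\sin(\pi t)\sin(\pi\theta t)|^{-2x}.$$

For $x<1/2$ the exponent of $|t|$ is below $-1$, and integration in $\theta$ shows that $F_x$ is integrable for almost every $\theta$. For $x\ge1/2$ it is not integrable near $t=1$. So the exponent in Theorem 7 is $1/2$ for almost every $\theta$.

For $x<1/4$, the Cauchy-Schwarz inequality on unit intervals shows that $F_x$ is integrable for every $\theta$. For an integer $j\ge1$ and irrational $\theta$, let $d=\operatorname{dist}(j\theta,\mathbb Z)$. Then $\gamma\le Cd^2$ on $[j,j+d]$, so the integral of $F_x$ over this interval is at least $cj^{-2m\alpha}d^{1-4x}$. If $\theta$ is a Liouville number and $x>1/4$, these integrals are unbounded. So the exponent is $1/4$ for Liouville $\theta$.

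When the zeros are regularly placed, the factor $\Lambda$ can be removed for all $\alpha>1/2$.

**Theorem 9.** *Let $m\ge2$, $\alpha>1/2$, $L\ge1$ and $g\in\mathcal F(M)$. Suppose that the real zeros of $g^{\rm ft}$ form a set $\mathcal Z=\{\pm z_j:j\ge1\}$, where $0<z_1<z_2<\cdots$ and $z_{j+1}-z_j\asymp1$. Suppose also that*

$$|g^{\rm ft}(t)|\asymp(1+|t|)^{-\beta}\operatorname{dist}(t,\mathcal Z)^k\qquad(t\in\mathbb R)$$

*for some $\beta>0$ and some integer $k\ge1$. Then $\mathcal R_n(g)\asymp r_n$ as $n\to\infty$, where*

$$r_n=\begin{cases}n^{-1/(2k)},&2m\alpha k>\alpha+\beta+k,\\ n^{-1/(2k)}\ln n,&2m\alpha k=\alpha+\beta+k,\\ n^{-m\alpha/(\alpha+\beta+k)},&2m\alpha k<\alpha+\beta+k.\end{cases}$$

*Here all implied constants may depend on $g$.*

*Proof.* Put

$$\zeta=2m\alpha-\frac{\alpha+\beta}k,\qquad T=n^{1/(2(\alpha+\beta+k))},\qquad d_j=\Big(\frac{j^{2\alpha+2\beta}}n\Big)^{1/(2k)}.$$

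The three cases are $\zeta>1$, $\zeta=1$ and $\zeta<1$. If $t\ge0$ and $z_j$ is a zero nearest to $t$, then $1+t\asymp j$ and

$$v(t)\asymp j^{-2m\alpha}\min\big\{1,(d_j/|t-z_j|)^{2k}\big\}. \tag{16}$$

The integral of $v$ over these $t$ is at most $Cj^{-2m\alpha}d_j=Cn^{-1/(2k)}j^{-\zeta}$. Since $T^{-2m\alpha}=n^{-1/(2k)}T^{1-\zeta}$, inequality (6) gives

$$\mathcal R_n(g)\le Cn^{-1/(2k)}\Big(T^{1-\zeta}+\sum_{j\le CT}j^{-\zeta}\Big)\le Cr_n .$$

For the lower bound, note that $z_1>t_0$ and that $d_j\le1/T$ for $j\le T$. For large $n$, the intervals $[z_j,z_j+d_j]$ with $j\le T$ are therefore disjoint, and $v\asymp j^{-2m\alpha}$ on them by (16). Let $E$ be their union over the indices in the following table, and choose $\nu$ as shown.

| Case | Indices | $\nu$ |
|---|---|---|
| $\zeta>1$ | $j=1$ | $1$ |
| $\zeta=1$ | $T^{1/4}\le j\le T^{1/2}$ | $T^{-m\alpha/2}$ |
| $\zeta<1$ | $T/2\le j\le T$ | $T^{-2m\alpha}$ |

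In each case $\int_Ev\,dt\asymp r_n$, and $c\max\{r_n,\nu^2\}\le v\le C\nu$ on $E$. Moreover, $q(r_n,\nu)\le C$. Lemma 4 with $\mu=r_n$ completes the proof. ∎

**Remark 10.** For $m=1$, the rate $n^{-1/(2k)}$ caused by zeros of order $k$ appears in Hall-Meister [3]. Theorem 9 shows that no fixed number of convolutions overcomes it.

Uniform noise has $\beta=k=1$. Its minimax rate is $n^{-1/2}$ for all $m\ge3$. For $m=2$ the rate is $n^{-1/2}$ if $\alpha>2/3$, $\ n^{-1/2}\ln n$ if $\alpha=2/3$, and $n^{-2\alpha/(\alpha+2)}$ if $1/2<\alpha<2/3$.

Our last result replaces the rate $(\ln n)^{-m\alpha}$ of [11] by the best rate that holds uniformly over $\mathcal F(M)$.

**Theorem 11.** *Let $m\ge2$, $\alpha>1/2$, $L\ge1$ and $M>0$. As $n\to\infty$,*

$$\sup_{g\in\mathcal F(M)}\mathcal R_n(g)\asymp\Big(\frac{\ln\ln n}{\ln n}\Big)^{2m\alpha}.$$

*Proof.* Let $T=c_3\ln n/\ln\ln n$, where $c_3=1/\{16eM(2m\alpha+2)\}$. For large $n$, Lemma 2(ii) gives

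$$\lambda\{|t|\le T:\gamma(t)\le n^{-1/4}\}\le CT\ln(eT)\,(\ln n)^{-2m\alpha-2}\le CT^{-2m\alpha}. \tag{17}$$

We have $v\le1$ on this set and $v\le n^{-1/2}$ on the rest of $[-T,T]$. The upper bound follows from (6).

For the lower bound, let $k=\lceil\ln n/\ln\ln n\rceil$, and let $g$ be the $k$-fold convolution of the uniform density on $[-M/k,M/k]$. Then $g\in\mathcal F(M)$. On $E=[\pi k/M,\ \pi k/M+1]$,

$$\gamma(t)=\Big|\frac{\sin(Mt/k)}{Mt/k}\Big|^k\le(M/k)^k=n^{-1+o(1)}.$$

For large $n$ it follows that $\sigma\ge1$ and $v=w^m\asymp k^{-2m\alpha}$ on $E$. Lemma 4 with $\mu=\nu=k^{-2m\alpha}$ gives $\mathcal R_n(g)\ge ck^{-2m\alpha}$. ∎

**Remark 12.** The noise in this lower bound depends on $n$. The rate itself can be reached without knowing $\alpha$. Consider the ridge estimator of [11] with ridge $\delta|t|^{a_0}$, where $a_0>1/m$ and $0<\delta<1$. Propositions 1 and 2 of [11] bound its MISE by

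$$\frac1\pi\int_{\{\gamma^2<\delta|t|^{a_0}\}}|f^{\rm ft}|^{2m}dt+O\Big(\frac1{n\delta^m}\Big).$$

Take $\delta=n^{-s}$ with $0<s<1/m$, and replace $c_3$ by $sc_3$ in the definition of $T$. For large $n$, the part of the domain with $|t|\le T$ lies in $\{\gamma\le n^{-s/4}\}$. It has measure $O(T^{-2m\alpha})$, as in (17). The part with $|t|>T$ contributes at most $L^mT^{-2m\alpha}$. So the ridge estimator also has MISE $O((\ln\ln n/\ln n)^{2m\alpha})$ over $\mathcal F(\alpha,L)$.

## 4 CONCLUSIONS

For fixed $m\ge2$ and any known, square integrable, compactly supported noise density, the number $\Psi_n(g)$ gives the minimax risk over $\mathcal F(\alpha,L)$ up to an iterated logarithm when $\alpha>1$, and up to one logarithm when $1/2<\alpha\le1$. This determines the best polynomial exponent for each noise. The bounds match up to constants for the regularly oscillating transforms of Theorem 9 and for the least favourable noise on $[-M,M]$.

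We have not determined whether the factor $\Lambda$ can be removed for general $g$. It also remains open whether the upper bound of Theorem 5 can be attained for all $g$ without knowing $\alpha$.
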